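\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\JJ}{\mathcal J}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\nor}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A sharp threshold for counting lattice points and for\\ coordinate Hit-and-Run in sparse convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
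\maketitle

\begin{abstract}
Let $K\subset\R^n$ be defined by convex constraints, with each variable sharing a constraint with at most $\Delta$ others, and suppose that $rB_\infty\subseteq K\subseteq Rr B_\infty$. For fixed $\Delta\ge3$ and $R$, we prove that there is a computational threshold at $R=\Delta/(\Delta-2)$. Below it, the integer points of $K$ can be approximately counted and sampled in randomized polynomial time, once $r$ exceeds a constant that does not depend on $n$. Above it, approximating their number is NP-hard for every large constant $r$, even within an exponential factor. The same threshold governs the continuous coordinate Hit-and-Run walk from a warm start: it mixes in $n\,\mathrm{polylog}(n)$ steps below the threshold, and can need $n^{1+c}$ steps above it. If the graph of the constraints has subexponential growth, both positive results hold for every fixed $R$.
\end{abstract}

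\section{Introduction}

\subsection{Background}
Dyer, Frieze and Kannan~\cite{DFK} showed that the volume of a convex body can be approximated in randomized polynomial time. No such theorem is possible for the number of its integer points unless $\mathrm{NP}=\mathrm{RP}$, since the independent sets of a graph are the integer points of a polytope. The two problems meet when the body is large. If it contains a cube of radius $r\ge n$, then one can sample a lattice point by rounding a random point of a slightly larger body. Dyer, Kannan and Mount~\cite{DKM} used rounding for contingency tables, and Kannan and Vempala~\cite{KV97} used it for polytopes with $m$ facets that contain a Euclidean ball of radius of order $n\sqrt{\log m}$. When $r$ is a constant, rounding typically violates a positive fraction of the constraints, and the volume can differ from the number of lattice points by an exponential factor.

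A natural random walk for both problems is \emph{coordinate Hit-and-Run} (CHR), which resamples a random coordinate given all the others. Narayanan and Srivastava~\cite{NS} and Laddha and Vempala~\cite{LV} proved that on a convex body it mixes in polynomial time from a warm start. Cold starts were handled by Narayanan, Rajaraman and Srivastava~\cite{NRS}. Kook and Vempala~\cite{KV26} recently obtained a relaxation time of $O(n^3C_P)$ for a body that contains a unit ball and has Poincar\'e constant $C_P$.

The starting point of this paper is a choice made in~\cite{NS}. There the coordinate axes are regarded as part of the problem, one reason being that a general linear map destroys the integer lattice. The body is therefore measured by the ratio $R$ between a circumscribed and an inscribed \emph{cube}, and $R$ enters the mixing time as a polynomial factor. We study the role of this ratio when the constraints are sparse, which is the case in which coordinate moves are cheapest~\cite{Smith}. It turns out to have a critical value.

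\subsection{Our contribution}
Write $B_\infty=[-1,1]^n$, and let $x_J$ be the restriction of a vector $x$ to $J\subseteq[n]$.

\begin{definition}
Let $G$ be a graph on $[n]$. A convex body $K\subset\R^n$ is \emph{$G$-local} if it is given as
\[
K=\{x: x_J\in K_J\text{ for all }J\in\JJ\},
\]
where $\JJ$ is a set of cliques of $G$, called \emph{scopes}, and each $K_J\subseteq\R^J$ is closed and convex. It is \emph{$\Delta$-sparse} if $G$ has maximum degree at most $\Delta$.
\end{definition}

Algorithms receive $G$, $\JJ$, the number $r$ below, and a membership oracle for each $K_J$. Their running time counts oracle calls and operations on real numbers. A \emph{sampler} outputs a point within total variation distance $\epsilon$ of the uniform distribution, and an \emph{FPRAS} outputs a $(1\pm\epsilon)$-approximation with probability at least $3/4$, both in time polynomial in $n$ and $1/\epsilon$. The degrees of our polynomials depend on the fixed parameters.

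\begin{theorem}\label{thm:lattice}
Fix $\Delta\ge3$ and $R\ge1$, and consider $\Delta$-sparse bodies with $rB_\infty\subseteq K\subseteq RrB_\infty$.
\begin{enumerate}
\item[(a)] If $R<\Delta/(\Delta-2)$, there is a constant $r_0=r_0(\Delta,R)$ such that for $r\ge r_0$ there are an FPRAS for $|K\cap\Z^n|$ and a sampler for $K\cap\Z^n$.
\item[(b)] If $R>\Delta/(\Delta-2)$, then for every sufficiently large fixed integer $r$ there is a $c>0$ such that approximating $|K\cap\Z^n|$ within a factor $e^{cn}$ is NP-hard. This holds even for linear inequalities in at most two variables each.
\end{enumerate}
\end{theorem}

The same value separates nearly linear from polynomially slower mixing of CHR. Let $\pi_K$ be the uniform distribution on $K$. A distribution is \emph{$M$-warm} if its density with respect to $\pi_K$ is at most $M$.

\begin{theorem}\label{thm:chr}
Fix $\Delta\ge3$ and $R\ge1$, and consider $\Delta$-sparse bodies with $B_\infty\subseteq K\subseteq RB_\infty$.
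\begin{enumerate}
\item[(a)] If $R<\Delta/(\Delta-2)$ and $\epsilon\in(0,1/2)$, then from any $M$-warm start CHR is within total variation distance $\epsilon$ of $\pi_K$ after $O(n\log^8(nM/\epsilon))$ steps.
\item[(b)] If $R>\Delta/(\Delta-2)$, there is a $c>0$ such that for infinitely many $n$ there are such a body and a $2$-warm start from which CHR needs $n^{1+c}$ steps to come within distance $1/4$ of $\pi_K$.
\end{enumerate}
\end{theorem}

Part (a) is optimal up to the logarithmic factor, since it takes $\Omega(n)$ steps to update a given coordinate. Both positive results depend on $G$ only through its growth. Say that $G$ has \emph{growth $(D,\lambda)$}, where $D,\lambda\ge1$, if each of its balls of radius $t$ has at most $D\lambda^t$ vertices.

\begin{theorem}\label{thm:growth}
Fix $D,\lambda,R\ge1$ with
\begin{equation}\label{eq:sub}
\lambda\cdot\frac{R-1}{R+1}<1.
\end{equation}
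The conclusions of Theorems~\ref{thm:lattice}(a) and~\ref{thm:chr}(a) hold for all $G$-local bodies, sandwiched as in those theorems, for which $G$ has growth $(D,\lambda)$. The constants depend only on $D,\lambda,R$.
\end{theorem}

A graph of maximum degree $\Delta\ge3$ has growth $(3,\Delta-1)$, and for $\lambda=\Delta-1$ condition~\eqref{eq:sub} reads $R<\Delta/(\Delta-2)$. So Theorem~\ref{thm:growth} contains the two positive statements. For a family of graphs of uniformly subexponential growth, $\lambda$ can be taken arbitrarily close to $1$, and \emph{every} fixed $R$ is allowed. This covers arbitrary convex constraints of bounded range on a grid of fixed dimension.

\subsection{Technical overview and discussion}
Shrinking $K$ towards the origin moves each point away from the boundary, but loses an exponential factor in volume. We instead shrink coordinate $j$ by a factor $e^{-w_j}$. This still maps $K$ into itself, provided that along each edge of $G$ the weights have ratio greater than $(R-1)/(R+1)$ in both directions. Under~\eqref{eq:sub} such weights can have a bounded sum, so room can be made around any coordinate at a constant cost in volume (Section~\ref{sec:contract}).

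In Section~\ref{sec:poincare} we use these contractions to prove a dimension-free Poincar\'e inequality. It holds for $\pi_K$, and also for perturbations $e^\Psi\pi_K$ that need not be log-concave. The main step is that a vector field tangent to $\partial K$ is controlled by its derivative.

The union of the unit cells around the lattice points of $K$ is not such a perturbation, because its boundary is rough. In Section~\ref{sec:repair} we move the mass of the rough layer into the interior by local contractions, and smooth it there. This gives an exact identity: up to scaling, the number of lattice points is $\int_Ke^\Psi$, where $\Psi$ is the free energy of a dilute polymer model and has small first and second derivatives. The algorithm follows in Section~\ref{sec:algorithm}, and the bound for CHR in Section~\ref{sec:chr}. Above the threshold, a tree of constraints can amplify the entropy of its leaves into a very strong force on its root. Both negative results come from this gadget (Section~\ref{sec:above}).

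Sharp computational thresholds are known for the hard-core model~\cite{Weitz,Sly} and the antiferromagnetic Ising model~\cite{SST,SS}. The number $\Delta/(\Delta-2)$ also marks the Ising threshold, but our proof uses no tree recursion on the algorithmic side, and the set of spin values can be arbitrarily large. Gamarnik and Ramanan~\cite{GR} showed that the continuous model $x_u+x_v\le1$ has no phase transition on regular trees. Bencs and Regts~\cite{BR} and Guo and N~\cite{GN} gave deterministic volume algorithms for certain sparse polytopes that are close to a cube. They expand around a product measure, whereas our expansion is around $\pi_K$, whose coordinates may interact strongly.

The closest precedent for our Poincar\'e inequality is a theorem of Klartag~\cite{Kl} on log-concave densities on a cube whose potentials have bounded second derivatives along the axes. That hypothesis excludes hard constraints. Bounds for isotropic log-concave measures, such as~\cite{BK}, do not give our inequality: cube sandwiching alone allows a covariance of norm $\Omega(n)$, and our measures are not log-concave. Slowly varying exponential weights are familiar from the method of Combes and Thomas~\cite{CT}. We also use the algorithmic theory of polymer models~\cite{KP,HPR}, their birth-and-death dynamics~\cite{FFG,CGG}, and a version of the proximal, or In-and-Out, sampler~\cite{CCSW,KVZ}.

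Our lattice sampler is not the lattice version of CHR, which can be disconnected for any $R>1$. Indeed, if $y_1,y_2\ge0$ are measured from a lattice corner of the outer cube and $\theta>0$ is small, the constraints $y_1\ge\theta y_2$ and $y_2\ge\theta y_1$ isolate that corner. We leave open the critical case $R=\Delta/(\Delta-2)$, the existence of a deterministic counting algorithm, and nearly linear mixing of CHR from a cold start.

\section{Preliminaries}

\paragraph{Notation}
Until Section~\ref{sec:above}, the graph $G$ has growth $(D,\lambda)$, condition~\eqref{eq:sub} holds, and $K$ is $G$-local with $B_\infty\subseteq K\subseteq RB_\infty$. Fix
\[
\frac{R-1}{R+1}<\theta<\frac1\lambda,\qquad
\kappa=\frac{\theta(R+1)-(R-1)}2\in(0,1],\qquad
W=\frac D{1-\theta\lambda},\qquad
\sigma=\frac{1-e^{-\kappa}}2 .
\]
The letters $c,C$ denote positive constants that depend only on $D,\lambda,R,\theta$, and $c_k,C_k$ may also depend on an integer $k$. Their values can change from line to line. We write $\dist$ for distance in $G$, and $|\cdot|$ for the Euclidean norm of a vector. Products such as $e^{-w}x$ are taken coordinatewise. Since $G$ has bounded degree, each scope has at most $C$ vertices and each vertex lies in at most $C$ scopes.

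\subsection{Gauges}
After intersecting with the outer cube, we may assume that $[-1,1]^J\subseteq K_J\subseteq[-R,R]^J$. Let $g_J(x)=\inf\{t>0:x_J\in tK_J\}$. This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\|x_J\|_\infty\le Rg_J(x)$. Every subgradient $a$ of $g_J$ at $x$ is supported on $J$ and satisfies $\|a\|_1\le1$ and $\ip ax=g_J(x)$. By scaling,
\begin{equation}\label{eq:layer}
\vol\{u\in\R^J: s\le g_J(u)\le t\}\le C(t-s)\qquad(0\le s\le t\le2).
\end{equation}

\subsection{Poincar\'e inequalities and Markov chains}
A probability measure $\nu$ has \emph{Poincar\'e constant} at most $C_P$ if $\Var_\nu f\le C_P\int|\nabla f|^2d\nu$ for all Lipschitz $f$. For $X\sim\pi_K$, put
\[
\DD_K(f)=\sum_{j}\E\Var\bigl(f(X)\mid X_l,\ l\ne j\bigr).
\]
The transition operator $P$ of CHR is an average of $n$ orthogonal projections in $L^2(\pi_K)$, and $\ip f{(I-P)f}=\DD_K(f)/n$. We use the following bound only in polylogarithmic dimension.

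\begin{theorem}[{\cite[Theorem 1.1]{KV26}, \cite{PW}}]\label{thm:small}
Let $\Omega\subset\R^N$ be a convex body that contains an axis-parallel cube of radius $\alpha$ and has $\|\cdot\|_\infty$-diameter at most $\beta$. Then $\Var_{\pi_\Omega}f\le O(N^3\beta^2/\alpha^2)\,\DD_\Omega(f)$ for all $f\in L^2(\pi_\Omega)$.
\end{theorem}

Indeed, by~\cite{KV26} the spectral gap of CHR is at least a constant times $\alpha^2/(N^3C_P)$, and $C_P\le N\beta^2/\pi^2$ by~\cite{PW}.

For an integer $m\ge3$, let $p_m$ be the probability density proportional to $(1-t^2)^m$ on $[-1,1]$. It is $C^2$ on $\R$, and its Fisher information is $\int (p_m')^2/p_m=m(2m+1)/(m-1)\le4m$. The next lemma is an analogue, for this noise, of a result of~\cite{CCSW} for Gaussian noise.

\begin{lemma}\label{lem:noise}
Let $X\sim\nu$, where $\nu$ has Poincar\'e constant at most $C_P$. Let $Y=X+\tau\xi$, where $\xi\sim p_m^{\otimes n}$ is independent of $X$. Then, for all $f\in L^2(\nu)$,
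\[
\Var f(X)\le(1+4mC_P/\tau^2)\,\E\Var(f(X)\mid Y).
\]
\end{lemma}
\begin{proof}
For bounded $\varphi$ let $T\varphi(x)=\E\varphi(x+\tau\xi)$. The derivative of $T\varphi$ in a unit direction $u$ is $-1/\tau$ times the covariance of $\varphi(x+\tau\xi)$ with $\sum_ju_j(p_m'/p_m)(\xi_j)$. Hence $|\nabla T\varphi(x)|^2\le(4m/\tau^2)\Var(\varphi(Y)\mid X=x)$. With $\beta=4mC_P/\tau^2$ this gives
\[
\Var T\varphi(X)\le\beta\bigl(\Var\varphi(Y)-\Var T\varphi(X)\bigr).
\]
So $T$ has squared norm at most $\beta/(1+\beta)$ on functions of mean zero. The same holds for its adjoint $f\mapsto\E[f(X)\mid Y]$, which is the claim.
\end{proof}

\section{Local contractions}\label{sec:contract}
Call $w\in[0,\infty)^J$ \emph{slow} if $\min_Jw\ge\theta\max_Jw$. For nonempty $S\subseteq[n]$ define $w^S_j=\theta^{\dist(j,S)}$. This vector is slow on every scope, and $\sum_jw^S_j\le W|S|$.

\begin{lemma}\label{lem:contract}
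If $w$ is slow on $J$ and $a$ is a subgradient of $g_J$ at $x$, then
\[
\ip a{wx}\ge\kappa\,(\max\nolimits_Jw)\,g_J(x).
\]
Consequently $g_J(e^{-w}x)\le\exp(-\kappa\max_Jw)\,g_J(x)$.
\end{lemma}
\begin{proof}
Let $s_+$ and $s_-$ be the sums of the positive and of the negative parts of the numbers $a_jx_j$. Then $s_+-s_-=g_J(x)$ and $s_++s_-\le\|x_J\|_\infty\le Rg_J(x)$. We have $\ip a{wx}\ge(\max_Jw)(\theta s_+-s_-)$, and
\[
\theta s_+-s_-=\tfrac{1+\theta}2(s_+-s_-)-\tfrac{1-\theta}2(s_++s_-)\ge\kappa g_J(x).
\]
Applying this at $e^{-tw}x$ shows that the Lipschitz function $\phi(t)=g_J(e^{-tw}x)$ satisfies $\phi'\le-\kappa(\max_Jw)\phi$ almost everywhere on $[0,1]$. This gives the second claim.
\end{proof}

In particular, $x\mapsto e^{-tw^S}x$ maps $K$ into itself for $t\ge0$. Also, since $e^{-\kappa}(1+\sigma)+\sigma\le1$,
\begin{equation}\label{eq:room}
J\cap S\ne\emptyset,\quad g_J(x)\le1+\sigma,\quad\|\xi\|_\infty\le1
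\quad\Longrightarrow\quad g_J(e^{-w^S}x+\sigma\xi)\le1 .
\end{equation}

\begin{lemma}\label{lem:marginal}
For nonempty $S\subseteq[n]$ and measurable $U\subseteq\R^S$, we have $\pi_K(x_S\in U)\le C^{|S|}\vol(U)$.
\end{lemma}
\begin{proof}
Let $K'$ be the projection of $K$ to the coordinates outside $S$. The event has volume at most $\vol(U)\vol(K')$. By~\eqref{eq:room}, the fibre of $K$ over each point of $e^{-w^S}K'$ contains a cube of radius $\sigma$. Thus $\vol(K)\ge(2\sigma)^{|S|}e^{-W|S|}\vol(K')$.
\end{proof}

\section{A dimension-free Poincar\'e inequality}\label{sec:poincare}
In this section $\Psi\in C^2(\R^n)$ satisfies $|\partial_j\Psi|\le1$ for all $j$, and $\nu$ is the probability measure on $K$ with density proportional to $e^\Psi$. The outer unit normal $\nor$ of $K$ is defined almost everywhere on $\partial K$.

\begin{lemma}\label{lem:tangent}
There is a constant $C_1$, depending only on $D,\lambda,R,\theta$, such that every $v\in H^1(K;\R^n)$ with $\ip v\nor=0$ on $\partial K$ satisfies
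\[
\int|v|^2d\nu\le C_1\sum_j\int|\nabla v_j|^2d\nu .
\]
\end{lemma}
\begin{proof}
We prove the inequality for all $v$ that are smooth up to the boundary, with an extra term $C_*\int_{\partial K}\ip v\nor^2$ on the right. Here $C_*$ may depend on $K$ and $\Psi$ but not on $v$. Smooth fields are dense in $H^1$ and the trace is continuous, so this suffices.

Let $k\ge1$ be an integer, to be chosen at the end. Fix a vertex $i$, let $B$ be the ball of radius $k$ around it, and put $w=w^{\{i\}}$. Call $z\in\R^{[n]\setminus B}$ \emph{good} if it satisfies all constraints whose scopes avoid $B$, and $|z_j|\le1/2$ whenever $\dist(i,j)=k+1$. For good $z$, the fibre $K^z=\{y\in\R^B:(y,z)\in K\}$ lies between $[-\frac12,\frac12]^B$ and $[-R,R]^B$. Let $\bar v=\bar v(z)\in\R^B$ be the Lebesgue average of $v_B$ over $K^z$, and set
\[
Q(z)=\int_{K^z}\sum_{j\in B}|\nabla v_j|^2,\qquad N(z)=\int_{\partial K^z}\ip v\nor^2 .
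\]
By the coarea formula, for almost every good $z$ the normal $\nor$ is defined almost everywhere on $\partial K^z$, and $\int N(z)\,dz\le\int_{\partial K}\ip v\nor^2$. By Fact~\ref{fact:trace},
\begin{equation}\label{eq:fibre}
\int_{K^z}|v_B-\bar v|^2+\int_{\partial K^z}|v_B-\bar v|^2\le C_kQ(z).
\end{equation}

\medskip\noindent\textbf{Step 1: One fibre.}
We claim that for almost every good $z$,
\begin{equation}\label{eq:onefibre}
\bar v_i^2\le64R^2\theta^{2k}|\bar v|^2+C_k\bigl(Q(z)+N(z)\bigr).
\end{equation}
We may assume that $|\bar v_i|>8R\theta^k|\bar v|$. Let $m=\|w_B\bar v\|_\infty\ge|\bar v_i|$ and $\delta=\kappa\theta^k/(8R)$. For $u\in\R^B$ with $\|u\|_\infty\le\delta m$, let $y=t(w_B\bar v+u)$ be the point where the ray in the direction $w_B\bar v+u$ leaves $K^z$. Since $\|y\|_\infty\le R$, we have $t\le2R/m$. At vertices $j$ with $\dist(i,j)=k$,
\[
|y_j|\le(2R/m)(\theta^k|\bar v|+\delta m)\le1/2 .
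\]
A scope that meets both $B$ and its complement has all its vertices at distance $k$ or $k+1$ from $i$, so its gauge at $(y,z)$ is at most $1/2$. Hence $g_J(y)=1$ for some $J\subseteq B$. Let $a$ be a subgradient of $g_J$ at $y$. The vector $1/w$ is slow on $J$ and has entries in $[1,\theta^{-k}]$. Lemma~\ref{lem:contract} therefore gives
\[
\kappa\le\ip a{y/w}\le t\bigl(\ip a{\bar v}+\delta m\theta^{-k}\bigr),
\qquad\text{so that}\qquad\ip a{\bar v}\ge\frac{\kappa m}{4R}.
\]
Now $|a|\le1$, and $a$ is a positive multiple of $\nor$ if $\nor$ is defined at $(y,z)$. At such a point,
\[
\frac{\kappa}{4R}|\bar v_i|\le|\ip v\nor|+|v_B-\bar v|.
\]
As $u$ varies, the rays fill a solid angle of at least $c_k$. Radial projection from $\partial K^z$ to the sphere of radius $1/2$ is $1$-Lipschitz, so the points $y$ fill a part of $\partial K^z$ of measure at least $c_k$. Squaring, integrating over this part and using~\eqref{eq:fibre} proves~\eqref{eq:onefibre}.

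\medskip\noindent\textbf{Step 2: Moving to a good fibre.}
Let $S_tx=e^{-tw}x$ and $T=\theta^{-k-1}\ln(2R)$. For every $x\in K$, the restriction $z(x)$ of $S_Tx$ to $[n]\setminus B$ is good. For $t\le T$, the map $S_t$ sends $K$ into $K$, has Jacobian at least $e^{-TW}$, and changes $\Psi$ by at most $RTW$. So the image of $\nu$ under $S_t$ is at most $C_k\nu$. The path $t\mapsto S_tx$ has speed at most $RW$. Writing $I_B=\sum_{j\in B}\int|\nabla v_j|^2d\nu$, we obtain
\[
\int|v_B(x)-v_B(S_Tx)|^2d\nu\le C_kI_B .
\]
On each fibre, $e^\Psi$ varies by a factor of at most $C_k$. Together with the bound on the image of $\nu$ and~\eqref{eq:fibre}, this gives
\[
\int|v_B(S_Tx)-\bar v(z(x))|^2d\nu+\int Q(z(x))\,d\nu\le C_kI_B .
\]
Thus $\bar v(z(x))$ is within squared distance $C_kI_B$ of $v_B(x)$ in $L^2(\nu)$. Integrating~\eqref{eq:onefibre} at $z=z(x)$ yields
\[
\int v_i^2\,d\nu\le256R^2\theta^{2k}\sum_{j\in B}\int v_j^2\,d\nu+C_kI_B+C_*\int_{\partial K}\ip v\nor^2 .
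\]
Sum over $i$. Each $j$ belongs to at most $D\lambda^k$ of the balls. Since $\theta^2\lambda<1$, we can choose $k$ with $256R^2D(\theta^2\lambda)^k\le1/2$, and absorb the first term on the left.
\end{proof}

\begin{theorem}\label{thm:poincare}
Let $c_0=1/(2C_1)$. If $|\partial_j\Psi|\le1$ for all $j$ and $\nabla^2\Psi\preceq c_0I$, then $\nu$ has Poincar\'e constant at most $2C_1$. In particular this holds for $\pi_K$.
\end{theorem}
\begin{proof}
Let $f$ be an eigenfunction for the smallest positive Neumann eigenvalue $\gamma$ of the weighted Laplacian of $\nu$, so that the Poincar\'e constant is $1/\gamma$. By Fact~\ref{fact:bochner}, Lemma~\ref{lem:tangent} applies to $v=\nabla f$, and
\[
\gamma\int|\nabla f|^2d\nu\ge\sum_j\int|\nabla\partial_jf|^2d\nu-c_0\int|\nabla f|^2d\nu\ge c_0\int|\nabla f|^2d\nu .\qedhere
\]
\end{proof}

\section{Repairing a rough boundary}\label{sec:repair}
We now allow each constraint to be perturbed arbitrarily within a thin layer. Let $E_J\subseteq\R^J$ be measurable sets, and suppose that
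\begin{equation}\label{eq:rough}
K_J\subseteq E_J\subseteq(1+h)K_J,\qquad E=\{x:x_J\in E_J\text{ for all }J\in\JJ\}.
\end{equation}
Our aim is to write $\vol(E)=\int_Ke^\Psi$, with $\Psi$ as in Theorem~\ref{thm:poincare}. We will choose a new large integer $k$, and then a small constant $h$. Put $\eta=R\theta^k$, and assume throughout that $\eta\le1/3$ and $h\le\min\{\eta,\sigma\}$.

\subsection{The polymer model}
Let $\chi_J(x)$ be the probability that $g_J(x+\eta\xi)\le1-2\eta$, for $\xi\sim p_3^{\otimes J}$. This function equals $1$ where $g_J\le1-3\eta$, and vanishes where $g_J>1-\eta$. Its derivatives of order $\ell\le2$ are continuous and bounded by $C\eta^{-\ell}$. Write
\[
\one_{E_J}=\chi_J+\alpha_J+\beta_J,\qquad\alpha_J=\one_{K_J}-\chi_J,\qquad\beta_J=\one_{E_J\setminus K_J}.
\]
All three terms are nonnegative. Expanding $\one_E=\prod_J\one_{E_J}$ gives a sum over labellings of the scopes as \emph{free}, \emph{near} or \emph{defective}, corresponding to $\chi$, $\alpha$ and $\beta$.

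For $A\subseteq\JJ$, let $V(A)$ be the union of its scopes, and let $\partial A$ be the set of scopes outside $A$ at distance at most $k$ from $V(A)$. The \emph{clusters} of $A$ are its connected components when scopes at distance at most $k$ are joined. Define
\[
b_A=\prod_{\text{clusters }A_0\text{ of }A}\Bigl(\prod_{J\in A_0}(\alpha_J+\beta_J)-\prod_{J\in A_0}\alpha_J\Bigr),
\qquad F_A=b_A\prod_{J\in\partial A}\chi_J .
\]
Both take values in $[0,1]$, and $b_A$ depends only on $x_{V(A)}$.

A \emph{polymer} is a nonempty $A\subseteq\JJ$ that is connected when scopes at distance at most $2k+1$ are joined. Polymers $A,A'$ are \emph{compatible} if $\dist(V(A),V(A'))\ge2k+2$. Otherwise we write $A\not\sim A'$. Below, $\Gamma$ ranges over all sets of pairwise compatible polymers, including the empty set.

Given a labelling, let $U$ be the union of those clusters of the set of non-free scopes that contain a defective scope. A labelling produces a given $U$ exactly when the scopes of $U$ are non-free, each cluster of $U$ contains a defective scope, the scopes of $\partial U$ are free, and no other scope is defective. Splitting $U$ into compatible polymers, whose sets $A\cup\partial A$ are disjoint, we get
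\begin{equation}\label{eq:expand}
\one_E(x)=\sum_\Gamma\ \prod_{A\in\Gamma}F_A(x)\prod_{J\notin\bigcup_{A\in\Gamma}(A\cup\partial A)}\one_{K_J}(x_J).
\end{equation}

\subsection{The repair map}
For a polymer $A$, let $w=w^{V(A)}$, and let $M(A)$ be the set of vertices within distance $k$ of $V(A)$. To \emph{repair} $A$ is to replace $x$ by $x'$, where
\[
x'_j=\begin{cases}
x_j/e+\sigma\xi_j,&j\in V(A),\\
e^{-w_j}x_j,&j\in M(A)\setminus V(A),\\
x_j,&j\notin M(A),
\end{cases}
\]
and the $\xi_j\sim p_3$ are independent. The scopes that meet $M(A)$ are exactly those of $A\cup\partial A$.

\begin{lemma}\label{lem:repair}
If $F_A(x)>0$, then $x'_J\in K_J$ for every $J\in A\cup\partial A$.
\end{lemma}
\begin{proof}
If $J$ meets $V(A)$, then $J\subseteq M(A)$ and $g_J(x)\le1+h$, so~\eqref{eq:room} applies. Otherwise $\chi_J(x)>0$, and so $g_J(e^{-w}x)\le g_J(x)\le1-\eta$. On $J$, the vectors $x'$ and $e^{-w}x$ differ by at most $R\theta^{k+1}\le\eta$ in each coordinate. Hence $g_J(x')\le1$.
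\end{proof}

The repair can be undone given the \emph{mark} $u=x_{V(A)}$. Write $x=T_{A,u}x'$ for this inverse, and define, for all $x'\in\R^n$,
\begin{gather*}
z_A(x',u)=F_A(T_{A,u}x')\prod_{j\in M(A)\setminus V(A)}e^{w_j}\prod_{j\in V(A)}\frac1\sigma\,p_3\Bigl(\frac{x'_j-u_j/e}\sigma\Bigr),\\
\varphi_A(x')=\int z_A(x',u)\,du,\qquad
\Psi(x')=\ln\sum_\Gamma\prod_{A\in\Gamma}\varphi_A(x').
\end{gather*}
The \emph{marked polymer distribution at $x'$} is the law of $(\Gamma,(u_A)_{A\in\Gamma})$ with density $e^{-\Psi(x')}\prod_{A\in\Gamma}z_A(x',u_A)$.

\begin{proposition}\label{prop:identity}
We have $\vol(E)=\int_Ke^\Psi$. Moreover, draw $x'\in K$ with density proportional to $e^\Psi$, draw marked polymers from their distribution at $x'$, and undo their repairs. The resulting point is uniform on $E$.
\end{proposition}
\begin{proof}
Take the term of~\eqref{eq:expand} indexed by $\Gamma$, multiply it by the density of the noise, and repair all $A\in\Gamma$. The sets $M(A)$ are disjoint. The function $F_A$ depends only on coordinates within distance $k+1$ of $V(A)$, and no other polymer of $\Gamma$ moves these. The remaining factors of the term depend only on coordinates that are not moved. Change variables from $x$ and the noise to $x'$ and the marks. The density becomes $\prod_{A\in\Gamma}z_A(x',u_A)$ times the remaining factors. By Lemma~\ref{lem:repair} this equals $\one_K(x')\prod_{A\in\Gamma}z_A(x',u_A)$. Summing over $\Gamma$ proves both claims.
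\end{proof}

\subsection{Smallness of the weights}
Each coordinate of $x'$ enters a bounded number of the factors of $z_A$, and does not enter $b_A$. Also $\sum_jw_j\le C|A|$. So there is a constant $C_2$, independent of $k$ and $h$, such that all partial derivatives in $x'$ of order $\ell\in\{0,1,2\}$ satisfy
\begin{equation}\label{eq:deriv}
|\partial^\ell z_A|\le\eta^{-\ell}C_2^{|A|}b_A(u),\qquad
|\partial^\ell\varphi_A|\le\eta^{-\ell}\zeta_A,\qquad\text{where }\zeta_A=C_2^{|A|}\int b_A(u)\,du .
\end{equation}

\begin{lemma}\label{lem:count}
If $k$ is large enough, and $h$ is small enough in terms of $k$, then for every vertex $i$,
\[
\sum_{A:\,i\in V(A)}e^{3|A|}\zeta_A\le Ch .
\]
\end{lemma}
\begin{proof}
Suppose that $A$ has $q$ clusters. If $b_A(u)>0$, then $1-3\eta\le g_J(u)\le1+h$ for all $J\in A$, and we can choose one scope in each cluster with $1\le g_J(u)\le1+h$. We take a union bound over these choices. The chosen scopes are disjoint. Extend them to a maximal family $A^*\subseteq A$ of pairwise disjoint scopes, and let $m=|A^*|$.

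Every scope of $A$ meets a scope of $A^*$. Hence $|A|\le Cm$, and each $A^*$ arises from at most $C^m$ polymers and choices. By~\eqref{eq:layer}, the set of $u$ that fit a given choice has volume at most $C^mh^q\eta^{m-q}$.

Since scopes have diameter at most one, $A^*$ has a spanning tree with $m-q$ \emph{short} edges, of length at most $k+2$, inside the clusters, and $q-1$ \emph{long} edges, of length at most $2k+3$, between them. The factor $h^q\eta^{m-q}$ is $h$ times a factor $\eta$ for each short edge and a factor $h$ for each long edge. Root the tree at a scope within distance one of $i$. There are at most $C$ possible roots, and at most $4^m$ shapes of a rooted ordered tree on $m$ vertices. Given its parent, a scope can be chosen in at most $C\lambda^k$ ways across a short edge, and at most $C\lambda^{2k}$ ways across a long one. The sum in the lemma is therefore at most
\[
Ch\sum_{m\ge1}\bigl(C\eta\lambda^k+Ch\lambda^{2k}\bigr)^{m-1},
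\]
with $C$ independent of $k$ and $h$. As $\eta\lambda^k=R(\theta\lambda)^k$ and $\theta\lambda<1$, we can choose $k$ and then $h$ so that the ratio of this series is at most $1/2$.
\end{proof}

Fix $k$ as in the lemma. Decreasing $h$ if necessary, we have
\begin{equation}\label{eq:kp}
\sum_{A'\not\sim A}e^{3|A'|}\zeta_{A'}\le C_kh|A|\le\frac{|A|}2,\qquad
\zeta_A\le1,\qquad\sum_Ae^{3|A|}\zeta_A\le n .
\end{equation}

\begin{lemma}\label{lem:psi}
If $h$ is small enough, then $0\le\Psi\le n$, $|\partial_j\Psi|\le1$ for all $j$, and $\|\nabla^2\Psi\|_{\rm op}\le c_0$, everywhere on $\R^n$.
\end{lemma}
\begin{proof}
Clearly $0\le\Psi\le\sum_A\varphi_A\le n$. For complex weights $s=(s_A)$, let $\Xi(s)=\sum_\Gamma\prod_{A\in\Gamma}s_A$ and $\rho_A=\Xi^{-1}\,\partial\Xi/\partial s_A$. At nonnegative weights, $0\le\rho_A\le1$. By~\eqref{eq:kp} and Fact~\ref{fact:kp}, $\rho_A$ is analytic and bounded by $e^{|A|}$ on the polydisc $|s_{A'}|\le e^{|A'|}\zeta_{A'}$. This polydisc contains the point $(\varphi_{A'}\pm t|A'|\zeta_{A'})_{A'}$ for every choice of signs and every complex $|t|\le1$. Cauchy's estimate in $t$ gives, at $s=\varphi(x')$,
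\begin{equation}\label{eq:cauchy}
\sum_{A'}|A'|\,\zeta_{A'}\Bigl|\frac{\partial\rho_A}{\partial s_{A'}}\Bigr|\le e^{|A|}.
\end{equation}
By the chain rule,
\[
\partial_j\Psi=\sum_A\rho_A\,\partial_j\varphi_A,\qquad
\partial_j\partial_l\Psi=\sum_A\rho_A\,\partial_j\partial_l\varphi_A+\sum_{A,A'}\frac{\partial\rho_A}{\partial s_{A'}}\,\partial_j\varphi_A\,\partial_l\varphi_{A'} .
\]
The function $\varphi_A$ depends only on the at most $C_k|A|$ coordinates within distance $k+1$ of $V(A)$. Using~\eqref{eq:deriv}, \eqref{eq:cauchy} and Lemma~\ref{lem:count},
\[
|\partial_j\Psi|+\sum_l|\partial_j\partial_l\Psi|\le C_k\sum_{A:\,\dist(j,V(A))\le k+1}e^{|A|}\zeta_A\le C_kh .
\]
The operator norm of a symmetric matrix is at most its largest absolute row sum, so it suffices to take $C_kh\le\min\{1,c_0\}$.
\end{proof}

\section{Counting and sampling lattice points}\label{sec:algorithm}
Let $h_0>0$ be a constant such that the results of Section~\ref{sec:repair} hold for $h\le h_0$. Assume~\eqref{eq:rough} with such an $h$, and assume that membership oracles for the sets $K_J$ and $E_J$ are given.

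\begin{lemma}\label{lem:polymeralg}
Given $x'\in\R^n$ and $\delta\in(0,1/2)$, in time polynomial in $n/\delta$ one can sample the marked polymer distribution at $x'$ within total variation distance $\delta$, and estimate $\Psi(x')$ within $\delta$ with probability $1-\delta$.
\end{lemma}
\begin{proof}
Discard the polymers with more than $L=\lceil\ln(2n/\delta)\rceil$ scopes. By~\eqref{eq:kp} their total weight is at most $\delta/2$. Since $0\le\rho_A\le1$ at nonnegative weights, this changes both $\Psi(x')$ and the distribution by at most $\delta/2$. The remaining polymers are connected sets of size at most $L$ in a graph of bounded degree. There are at most $nC_k^L$ of them, and they can be listed in polynomial time.

Run the following process in continuous time, starting from the empty set. The marked polymer $(A,u)$ is proposed at rate $z_A(x',u)\,du$, and is added if it is compatible with all the polymers present. Each polymer present is removed at rate one. This process is reversible for the required distribution. Couple it with a stationary copy, using the same proposals, and the same removal times for marked polymers present in both. Let $\Theta$ be the total size of the marked polymers present in just one copy. A proposal accepted by just one copy must be incompatible with one of these. By~\eqref{eq:kp}, the drift of $\Theta$ is at most $-\Theta+\Theta/2$. Initially $\Theta\le Cn$, so time $O(\log(n/\delta))$ suffices.

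The proposals can be generated by thinning a Poisson process of polynomial total rate, because $z_A\le C_2^{|A|}$ and $u\in[-2R,2R]^{V(A)}$. The only factor of $z_A$ that is not explicit is $F_A(x)$, and thinning needs only a coin with that bias. To toss it, label the scopes of $A\cup\partial A$ independently with probabilities $\chi_J(x),\alpha_J(x),\beta_J(x)$, and reject if some $x_J\notin E_J$. Each label takes one noise sample and three membership queries. Then check that the labels are of the kind counted by $F_A$.

Finally, list the polymers as $A_1,A_2,\dots$, and let $\Xi_i$ be the partition function of the first $i$. The ratio $\Xi_{i-1}/\Xi_i\ge1/2$ is the probability that $A_i$ is absent in that model, which the same process samples. Estimate each ratio to inverse polynomial accuracy and multiply.
\end{proof}

\begin{theorem}\label{thm:rough}
Under the assumptions of this section, there are an FPRAS for $\vol(E)$ and a sampler for the uniform distribution on $E$.
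\end{theorem}
\begin{proof}
For $t\in[0,1]$ let $Z_t=\int_Ke^{t\Psi}$, and let $\nu_t$ have density $e^{t\Psi}/Z_t$ on $K$. By Lemma~\ref{lem:psi} and Theorem~\ref{thm:poincare}, each $\nu_t$ has Poincar\'e constant at most $2C_1$.

Suppose first that $\Psi$ can be evaluated exactly. Consider the chain that moves from $X$ to $Y=X+\xi/n$, with $\xi\sim p_3^{\otimes n}$, and then resamples $X$ from its conditional law given $Y$ under $\nu_t$. It is reversible and positive semidefinite, and its spectral gap is at least $c/n^2$ by Lemma~\ref{lem:noise}. To resample given $Y=y$, propose $x=y-\xi'/n$ with fresh noise $\xi'$, accept with probability
\[
\one_K(x)\exp\bigl(t\Psi(x)-t\Psi(y)-1\bigr),
\]
and repeat until acceptance. This number is at most one because $\|x-y\|_1\le1$. If $q$ is the stationary density of $Y$, a trial succeeds with probability $Z_tq(y)e^{-t\Psi(y)-1}$. Since $q$ is supported in $(1+1/n)K$, the expected number of trials in stationarity is at most
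\[
\frac e{Z_t}\int_{(1+1/n)K}e^{t\Psi}\le e\,(1+1/n)^ne^R\le e^{R+2}.
\]
If the starting density relative to $\nu_t$ is at most $e$, it remains so, and the expected cost of each step grows by at most that factor.

We can sample $\nu_0=\pi_K$ and approximate $Z_0=\vol(K)$ by~\cite{DFK}. Since $0\le\Psi\le n$, we have $\nu_t\le e\,\nu_{t+1/n}$. So $O(n^2\log(1/\delta))$ steps turn a sample of $\nu_t$ into a point within distance $\delta$ of $\nu_{t+1/n}$. Going through $t=0,1/n,\dots,1$, we can sample each of these measures. Each ratio $Z_{t+1/n}/Z_t$ is the mean under $\nu_t$ of $e^{\Psi/n}\in[1,e]$, and so polynomially many samples approximate $Z_1$.

Stop this procedure after a sufficiently large polynomial number of trials. Replace each evaluation of $\Psi$ by an estimate from Lemma~\ref{lem:polymeralg} with accuracy $\delta'$. Each acceptance decision then changes with probability $O(\delta')$ under the natural coupling, and each value of $e^{\Psi/n}$ changes by $O(\delta')$ except with probability $\delta'$. An inverse polynomial $\delta'$ makes the total error as small as required. By Proposition~\ref{prop:identity}, $Z_1=\vol(E)$, and a sample of $\nu_1$ with its marked polymers gives a uniform point of $E$.
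\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}, lattice points]
Write the given body as $rK$, with $K$ normalized as above. Let $\widehat E_J$ be the set of points of $\R^J$ whose nearest integer point lies in $rK_J$. Rounding changes the gauge of $rK_J$ by at most $1/(2r)$. Hence
\[
(r-\tfrac12)K_J\subseteq\widehat E_J\subseteq(r+\tfrac12)K_J .
\]
The sets $E_J=\widehat E_J/(r-\frac12)$ satisfy~\eqref{eq:rough} with $h=1/(r-\frac12)$, which is at most $h_0$ when $r\ge r_0=1+1/h_0$. The set $(r-\frac12)E$ is the union of the unit cells centred at the points of $rK\cap\Z^n$. Thus $|rK\cap\Z^n|=(r-\frac12)^n\vol(E)$, and rounding a uniform point of $(r-\frac12)E$ gives a uniform lattice point. Now apply Theorem~\ref{thm:rough}.
\end{proof}

\section{Mixing time of coordinate Hit-and-Run}\label{sec:chr}
A slightly noisy observation of a uniform point splits $K$ into independent pieces of logarithmic dimension. We combine Theorem~\ref{thm:poincare} with a bound for CHR on each piece.

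\begin{lemma}\label{lem:weak}
For every $\delta\in(0,1/2)$ and every bounded measurable $f$,
\[
\Var_{\pi_K}f\le C\ln^7(n/\delta)\,\DD_K(f)+\delta\|f\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Let $X\sim\pi_K$ and $Y=X+\tau\xi$, with $\xi\sim p_L^{\otimes n}$. The small constant $\tau$ and the integer $L\ge3$ are chosen below. By Theorem~\ref{thm:poincare} and Lemma~\ref{lem:noise},
\begin{equation}\label{eq:toY}
\Var f(X)\le CL\,\E\Var(f(X)\mid Y).
\end{equation}
Call $J$ \emph{active} if $g_J(Y)>1-\tau$. The other constraints hold throughout $Y+\tau B_\infty$. Partition $[n]$ into \emph{blocks}, the connected components obtained by joining vertices that share an active scope. Given $Y$, the restrictions of $X$ to the blocks are independent.

An active scope has $g_J(X)\ge1-2\tau$. There are at most $nC^L$ families of $L$ scopes that are connected by intersection, and each contains at least $cL$ pairwise disjoint scopes. By Lemma~\ref{lem:marginal} and~\eqref{eq:layer}, a given family is entirely active with probability at most $(C\tau)^{cL}$. Also $\Pr(|\xi_j|>1/2)\le C\sqrt L\,(3/4)^L$. So for a small constant $\tau$, with probability at least $1-Cne^{-cL}$, every block has at most $CL$ vertices and $\|X-Y\|_\infty\le\tau/2$. Call $Y$ \emph{regular} if its blocks have at most $CL$ vertices and some $x^0\in K$ has $\|x^0-Y\|_\infty\le\tau/2$.

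Fix a regular $Y$ and a block $S$. The conditional law of $X_S$ is a marginal of the uniform distribution on the convex body
\[
\Omega_S=\Bigl\{(x,s)\in\R^S\times\R^{S\times[L]}:\ x_J\in K_J\text{ for active }J\subseteq S,\quad0\le s_{jl}\le\tau-\frac{(x_j-Y_j)^2}\tau\Bigr\}.
\]
It has dimension $O(L^2)$ and $\|\cdot\|_\infty$-diameter at most $2\tau$. With $\alpha=\tau/(4R+4)$, it contains the cube on which $\|x-(1-\alpha)x^0_S\|_\infty\le\alpha$ and $0\le s_{jl}\le2\alpha$. Theorem~\ref{thm:small} therefore holds on $\Omega_S$ with constant $CL^6$.

Variance is subadditive over independent blocks, and $f$ does not depend on the auxiliary variables $s$. So for regular $Y$,
\[
\Var(f(X)\mid Y)\le CL^6\sum_j\E\bigl[\Var\bigl(f(X)\mid Y,s,(X_l)_{l\ne j}\bigr)\bigm|Y\bigr].
\]
Removing $Y$ and $s$ from the conditioning can only increase an expected conditional variance. Thus $\E\Var(f(X)\mid Y)\le CL^6\DD_K(f)+Cne^{-cL}\|f\|_\infty^2$. Substitute this in~\eqref{eq:toY}, and take $L$ to be a large multiple of $\ln(n/\delta)$.
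\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}, mixing time]
Let $f_t$ be the density with respect to $\pi_K$ after $t$ steps. Then $0\le f_t\le M$ and $\Var f_0\le M$. Since $0\preceq P\preceq I$, we have $\Var f_t-\Var f_{t+1}\ge\DD_K(f_t)/n$. Lemma~\ref{lem:weak} with $\delta=\epsilon^2/M^2$ gives
\[
\Var f_{t+1}-\epsilon^2\le\Bigl(1-\frac c{n\ln^7(nM/\epsilon)}\Bigr)\bigl(\Var f_t-\epsilon^2\bigr).
\]
After $O(n\log^8(nM/\epsilon))$ steps, $\Var f_t\le2\epsilon^2$. The total variation distance is at most $\frac12\sqrt{\Var f_t}\le\epsilon$.
\end{proof}

\section{Above the threshold}\label{sec:above}
In this section $R>\Delta/(\Delta-2)$ and $d=\Delta-1$. We now fix a rational $\theta$ with
\[
\frac1d<\theta<\frac{R-1}{R+1}.
\]
Constants may depend on $\Delta,R,\theta$. We measure each coordinate $y$ from the upper face of the outer cube. An \emph{amplifier} of depth $t$ is a complete $d$-ary tree of depth $t$ with the constraint
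\begin{equation}\label{eq:amp}
y_{\rm child}\ge\theta\,y_{\rm parent}
\end{equation}
on each edge. The upper bound on $\theta$ makes~\eqref{eq:amp} hold on the inner cube. The lower bound makes the preference of the root for small values grow with the depth. The root has degree $\Delta-1$, so it can be joined to one more variable.

\subsection{Hardness of counting}
Let $r$ be a large integer, $T=\lfloor Rr\rfloor$ and $Q=2T$. We put $y=T-x$ and impose $0\le y\le Q$ on every coordinate, so that the body lies in $RrB_\infty$. The inner cube $rB_\infty$ becomes $[T-r,T+r]^n$, and~\eqref{eq:amp} holds on it for large $r$.

Let $Z_t(y)$ be the number of integer labellings of an amplifier of depth $t$ with root label $y$, and let $S_t(y)=\sum_{y'\ge y}Z_t(y')$. Both vanish for $y>Q$. For $0\le y\le Q$ they are positive, and
\begin{equation}\label{eq:rec}
Z_0(y)=1,\qquad Z_{t+1}(y)=S_t(\lceil\theta y\rceil)^d .
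\end{equation}

\begin{lemma}\label{lem:drop}
There is a constant $\gamma>0$ such that, for all large $r$, there are a depth $t$ and an integer $b$ with $1\le b+1\le\sqrt r$ and $S_t(b)\ge\exp(r^\gamma)\,S_t(b+1)$.
\end{lemma}
\begin{proof}
Let $H_t=\max_{0\le y\le Q}S_t(y)/Z_t(y)$, so that $S_t(y+1)\le e^{-1/H_t}S_t(y)$ for all $y\ge0$. Since $\lceil\theta(y+j)\rceil-\lceil\theta y\rceil\ge\max\{\theta j-1,0\}$, the recursion~\eqref{eq:rec} gives
\[
H_{t+1}\le\sum_{j\ge0}\exp\Bigl(-\frac{d\max\{\theta j-1,0\}}{H_t}\Bigr)\le1+\frac1\theta+\frac{H_t}{\theta d}.
\]
As $\theta d>1$, there is a depth $t_0$ at which $H_{t_0}\le H$, for a constant $H$ independent of $r$.

Say that depth $t$ has \emph{decay} $(\ell,u)$, where $\ell$ is a positive integer, if $S_t(y+\ell)\le e^{-u}S_t(y)$ for all $y\ge0$. In that case~\eqref{eq:rec} shows that $Z_{t+1}(y+\lceil\ell/\theta\rceil)\le e^{-du}Z_{t+1}(y)$. Summing, depth $t+1$ has decay $(\lceil\ell/\theta\rceil,du)$. Depth $t_0$ has decay $(1,1/H)$. So depth $t=t_0+s$ has decay $(\ell_s,d^s/H)$, with $\ell_s\le C\theta^{-s}$.

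Choose the largest $s$ with $C\theta^{-s}\le\sqrt r$. Applying the decay at $y=0$, we find an integer $0\le b<\ell_s$ with
\[
\ln\frac{S_t(b)}{S_t(b+1)}\ge\frac{d^s}{H\ell_s}\ge\frac{(\theta d)^s}{CH}.
\]
Since $s\ge c\ln r$, the right side is at least $r^\gamma$ for a suitable $\gamma>0$ and all large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(b)]
For some $\epsilon_0>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph of maximum degree three within a factor $1+\epsilon_0$~\cite{AK}. Take such a graph, with $m$ vertices, and let $t,b$ be as in Lemma~\ref{lem:drop}. For each vertex $v$ create two variables $y_v,y_{v'}$ and an amplifier of depth $t$, with the constraints
\[
y_{\rm root}\ge b+y_v/Q,\qquad y_{v'}\le Qy_v .
\]
Assign at most one of the edges at $v$ to $y_v$, and the others, at most two, to $y_{v'}$. For each edge, require that the two variables to which it is assigned sum to at least one. All these constraints hold on the inner cube, because $T-r\ge\sqrt r$ for large $r$. The variables $y_v,y_{v'}$ have at most three neighbours each. So the body $K$ is $\Delta$-sparse and correctly sandwiched. Its dimension is $n=C(r)m$.

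At a feasible integer point, $y_v=0$ forces $y_{v'}=0$. Hence $I=\{v:y_v=0\}$ is independent. Every independent set occurs, by setting $y_v=y_{v'}=0$ on it and $y_v=y_{v'}=1$ elsewhere. The amplifier of $v$ has $S_t(b)$ labellings if $y_v=0$, and exactly $S_t(b+1)$ otherwise. With $\Lambda=S_t(b)/S_t(b+1)\ge\exp(r^\gamma)$, it follows that
\[
\Lambda^\alpha\le\frac{|K\cap\Z^n|}{S_t(b+1)^m}\le(Q+1)^{2m}\Lambda^\alpha .
\]
An approximation of $|K\cap\Z^n|$ within a factor $e^m$ thus determines $\alpha$ up to an additive error $m(1+2\ln(Q+1))/r^\gamma$. As $\alpha\ge m/4$, this is a $(1+\epsilon_0)$-approximation once $r$ is large enough. For fixed $r$ the reduction takes polynomial time, and $e^m=e^{n/C(r)}$.
\end{proof}

\subsection{Slow mixing}
\begin{proof}[Proof of Theorem~\ref{thm:chr}(b)]
Now let $y=R-x\in[0,2R]$ be real, so that the inner cube is $[R-1,R+1]^n$. Let $Z_t(y)$ be the volume of the labellings of an amplifier with root label $y$, and let $S_t(y)=\int_y^\infty Z_t$. Then $Z_0=1$ and $Z_{t+1}(y)=S_t(\theta y)^d$ on $[0,2R]$. Put $P_t=(\theta d)^t/(2R)$. We have $S_0(y+u)\le e^{-P_0u}S_0(y)$ for $y,u\ge0$. By induction, $Z_t$ and $S_t$ satisfy the same bound with $P_t$ in place of $P_0$, for all $t\ge1$.

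Fix a large $t$, write $P=P_t$, and let $N$ be the number of vertices of the amplifier. Then $P\ge N^c$. The function $U=-\ln Z_t$ is convex by the Brunn--Minkowski inequality, and its right derivative satisfies $U'\ge P$. Comparison with the two cubes gives $U(R-1)-U(0)\le N\ln R$. Hence $U'\le CN\le P^C$ on $[0,(R-1)/2]$. Let $\delta=P^{-1/2}$. This interval contains at least $c/\delta$ disjoint intervals of length $2\delta$. On one of them, say $[b-\delta,b+\delta]$, we therefore have
\[
F\le U'\le(1+\beta)F,\qquad\text{where }P\le F\le P^C\text{ and }\beta=C\delta\ln P\le1 .
\]

Let $K$ consist of two amplifiers of depth $t$, with their root labels joined by the constraint $y_1+y_2\ge2b$. This body is $\Delta$-sparse, contains the inner cube, and has dimension $n=2N$. Write $y_1=b+s+z$ and $y_2=b+s-z$. Under $\pi_K$, the pair $(s,z)$ lies in a bounded region with $s\ge0$, where its density is proportional to
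\[
\omega(s,z)=\exp\bigl(2U(b)-U(b+s+z)-U(b+s-z)\bigr).
\]
By convexity, $\omega\le e^{-2Fs}$. On the other hand, $\omega\ge e^{-5}$ when $0\le s\le1/F$ and $|z|\le z_0$, where $z_0=\min\{\delta/2,1/(\beta F)\}$. Note that $Fz_0\ge c\sqrt P/\ln P$. With $a=(\ln F)/F$, these bounds give
\[
\pi_K(|z|\le a)+\pi_K(s>a)\le\frac{C(a+F^{-2})}{z_0}\le\frac{C\ln^2P}{\sqrt P}.
\]

Only an update of one of the two roots can change $z$. If it takes $(s,z)$ to $(s',z')$, then $|z-z'|=|s-s'|$. A change in the sign of $z$ therefore implies $|z|\le\max\{s,s'\}$. So one step of the stationary walk changes this sign with probability at most $C\ln^2P/(n\sqrt P)$. By symmetry, $\pi_K(z>0)=1/2$. Start from $\pi_K$ conditioned on $z>0$, which is $2$-warm. After $\ell$ steps, the probability that $z\le0$ is at most $2C\ell\ln^2P/(n\sqrt P)$. To come within distance $1/4$ of $\pi_K$, the walk thus needs $\ell\ge cn\sqrt P/\ln^2P$. This is at least $n^{1+c'}$ for a constant $c'>0$ and all large $t$.
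\end{proof}

\appendix
\section{Some standard facts}

\begin{fact}[\textbf{Trace inequality}]\label{fact:trace}
Let $\Omega\subset\R^N$ be convex, with $[-\frac12,\frac12]^N\subseteq\Omega\subseteq[-R,R]^N$. If $u$ is smooth up to the boundary and has mean zero on $\Omega$, then $\int_\Omega u^2+\int_{\partial\Omega}u^2\le C(N,R)\int_\Omega|\nabla u|^2$.
\end{fact}
\begin{proof}
The first term is bounded by the Poincar\'e inequality of~\cite{PW}. Since $\ip y\nor\ge1/2$ on $\partial\Omega$, the divergence theorem for the field $u^2y$ gives $\frac12\int_{\partial\Omega}u^2\le\int_\Omega(Nu^2+2R\sqrt N\,|u||\nabla u|)$.
\end{proof}

\begin{fact}[\textbf{Bochner--Reilly inequality}]\label{fact:bochner}
Let $K$ be a convex body, $\Psi\in C^2(\R^n)$, and $d\nu\propto e^\Psi\one_K\,dx$. Put $\mathcal Lu=e^{-\Psi}\operatorname{div}(e^\Psi\nabla u)$. Suppose that $f\in H^1(K)$ is a weak Neumann solution of $-\mathcal Lf=\gamma f$. Then $f\in H^2(K)$, $\ip{\nabla f}\nor=0$ on $\partial K$, and
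\[
\gamma\int|\nabla f|^2d\nu\ge\int\Bigl(\sum_j|\nabla\partial_jf|^2-\ip{\nabla^2\Psi\,\nabla f}{\nabla f}\Bigr)d\nu .
\]
\end{fact}
\begin{proof}
On a smooth convex domain, the weighted Reilly formula~\cite{MD} shows that every $u\in H^2$ with zero normal derivative satisfies
\[
\int(\mathcal Lu)^2e^\Psi\ge\int\Bigl(\sum_j|\nabla\partial_ju|^2-\ip{\nabla^2\Psi\,\nabla u}{\nabla u}\Bigr)e^\Psi .
\]
We pass to $K$ as in~\cite[Section 3.2.1]{Gri}. Let smooth convex bodies $K_m$ decrease to $K$, and let $u_m\in H^2(K_m)$ be the Neumann solution of $u_m-\mathcal Lu_m=(1+\gamma)f\one_K$. Then
\[
\int_{K_m}(u_m^2+|\nabla u_m|^2)e^\Psi=(1+\gamma)\int_Kfu_me^\Psi,
\]
so these energies are bounded. Every weak limit of $u_m$ in $H^1(K)$ solves the same Neumann problem on $K$, and hence equals $f$. The energy identity then shows that $u_m\to f$ strongly in $H^1(K)$, and that the energy on $K_m\setminus K$ tends to zero. Thus $\int_{K_m}(\mathcal Lu_m)^2e^\Psi$ tends to $\gamma^2\int_Kf^2e^\Psi=\gamma\int_K|\nabla f|^2e^\Psi$. Weak lower semicontinuity gives $f\in H^2(K)$ and the inequality. Green's formula gives the boundary condition.
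\end{proof}

\begin{fact}[\textbf{Koteck\'y--Preiss~\cite{KP}}]\label{fact:kp}
Consider a finite set of polymers with positive sizes $|A|$, a symmetric and reflexive incompatibility relation, and complex weights $s_A$. Suppose that $\sum_{A'\not\sim A}|s_{A'}|e^{|A'|}\le|A|$ for every $A$. Then the partition function $\Xi(s)$ is nonzero. Moreover, the partition function $\partial\Xi/\partial s_A$ of the polymers compatible with $A$ has modulus at most $e^{|A|}|\Xi(s)|$.
\end{fact}

\end{document}
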